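# A One-Inequality Analysis of Bandit-Based Monte Carlo Optimization for Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagaria, Baharav, Kamath and Tse find the exact $k$ nearest neighbors of a point by adaptively sampling coordinates, and bound the work in terms of the gaps between distances. Their proof follows the algorithm through $k$ phases. We give a proof that inspects a single, arbitrary iteration: a pigeonhole step yields one chain of inequalities, which gives both correctness and the sample bound. We also settle how the work must be counted. If each coordinate-wise distance is computed at most once, the published bound holds, even with $d$ in place of $2d$. If repeated computations are charged, as in the original paper, it holds except in one window of gaps. There a four-dimensional example shows it to be false, and we prove a corrected bound that is larger by at most a factor of two.

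## I. Introduction

Search procedures that always work on the candidate with the smallest lower bound have a long history, of which A\* [1] is the best known part. Bandit-based Monte Carlo optimization (BMO) [2] uses this rule to find the smallest of many expensive quantities $\theta_1,\dots,\theta_n$, with the bounds obtained by random sampling.

In the nearest neighbor problem we are given $x_0,x_1,\dots,x_n\in\mathbb R^d$, and

$$\theta_i=\frac1d\sum_{r=1}^d z_{i,r},$$

where $z_{i,r}$ is the distance between $x_0$ and $x_i$ in coordinate $r$. For Euclidean neighbors $z_{i,r}=(x_{0,r}-x_{i,r})^2$, but any real numbers will do. For the analysis, label the points so that $\theta_1\le\dots\le\theta_k<\theta_{k+1}\le\dots\le\theta_n$. Let $\sigma_i>0$ bound the sub-Gaussian parameter of a uniformly random term of $\theta_i$. For $\delta\in(0,1)$ and $i>k$, put

$$\Lambda=\log\frac{2nd}{\delta},\qquad \Delta_i=\theta_i-\theta_k,\qquad m_i=\left\lceil\frac{8\sigma_i^2\Lambda}{\Delta_i^2}\right\rceil .$$

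The main theorem of [2] states that, with probability at least $1-\delta$, the algorithm `BMO-NN` returns the $k$ nearest neighbors of $x_0$ after

$$M\le 2kd+\sum_{i>k}\,(m_i\wedge 2d) \tag{1}$$

coordinate-wise distance computations, where $\wedge$ denotes the minimum.

Our proof rests on one observation. Until the algorithm stops, some true neighbor is still a candidate. A non-neighbor $i$ can therefore be selected only when its confidence interval covers all of $[\theta_k,\theta_i]$. Such an interval cannot be accepted, and it is too wide to have been built from $m_i$ samples.

The theorem needs one qualification. In [2], a distance that has been sampled $d$ times is next evaluated from scratch, so its cost jumps from $d$ to $2d$. Under that accounting, (1) can fail when $d<m_i<2d$ for some $i$ (Proposition 1). We prove (1) in all other cases and give a corrected bound in this one. If computed values are reused, which changes none of the algorithm's decisions, we prove (1) without exception.

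### A. Related work on best-first selection

The ingredients of our argument are known. That a suboptimal arm is selected only while its interval is wider than its gap is the standard UCB argument of Auer, Cesa-Bianchi and Fischer [3]. That a best-first search only touches candidates whose lower bound is at most the final answer is familiar from A\* [1]. With the $k$-th distance as the threshold, it underlies the multi-step nearest neighbor search of Seidl and Kriegel [4] and its extension to two-sided bounds [5]. Refining the interval with the smallest left endpoint has also been studied for deterministic interval data [6], and the analysis of LUCB [7] compares all arms with one fixed threshold. Our contribution is to show that this viewpoint replaces the whole phase analysis of `BMO-NN`, and to correct the accounting.

### B. Other analyses of the BMO technique

The proof in [2, Appendix A] is the only one we know for this algorithm and general $k$. It extends the proof for the medoid problem in [8], where $k=1$. The corresponding bounds for BanditPAM [9] and BanditMIPS [10] concern elimination routines that seek a single best arm. LeJeune, Baraniuk and Heckel [11] treat general $k$ with a different, LUCB-type algorithm. They obtain gap-dependent terms for the neighbors as well, up to logarithmic factors, through a longer argument using an iterated-logarithm bound.

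### C. Outline

Section II describes the algorithm and its confidence intervals. Section III proves the main theorem and states the approximate version. Section IV compares the proof with the original and gives the counterexample, and Section V concludes. The appendices prove the two side results; the main theorem does not use them.

## II. The Bandit Algorithm

### A. The routine `BMO UCB`

Each point $i\in[n]$ is an arm. A pull returns an independent copy of $X_i=z_{i,J}$, with $J$ uniform on $[d]$. The hypothesis on $\sigma_i$, written $\sigma_i\ge\|X_i\|_{\Psi_2}$ in [2], is

$$\mathbb E\,e^{\lambda(X_i-\theta_i)}\le e^{\lambda^2\sigma_i^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{2}$$

For $\ell\in[d]$, let $\hat\theta_{i,\ell}$ be the average of the first $\ell$ pulls of arm $i$, and let

$$C_{i,\ell}=\sqrt{2\sigma_i^2\Lambda/\ell}. \tag{3}$$

Each arm has a counter $T_i\in[d+1]$ and a current interval $[L_i,U_i]$. While $T_i\le d$, the arm has been pulled $T_i$ times and the endpoints are $\hat\theta_{i,T_i}\mp C_{i,T_i}$. When $T_i$ reaches $d+1$, the mean is evaluated in full and $L_i=U_i=\theta_i$. We then call the arm *exact*.

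> **Algorithm 1** `BMO UCB` [2]
>
> 1. Set $B\leftarrow\emptyset$ and $S\leftarrow[n]$. Pull every arm once, so that $T_i=1$.
> 2. While $|B|<k$:
>    - *Select* an arm $i\in S$ with the smallest $L_i$, breaking ties arbitrarily.
>    - If $i$ is exact, or $U_i<L_j$ for all $j\in S\setminus\{i\}$, *accept* $i$: move it from $S$ to $B$.
>    - Otherwise *refine* $i$: increase $T_i$ by one.
> 3. Return $B$.

For the single query $x_0$, `BMO-NN` is one run of this routine. The routine always stops, since every iteration enlarges $B$ or increases a bounded counter.

The words "$i$ is exact" are absent from the pseudocode of [2]. They only resolve ties, and take effect only when that pseudocode would evaluate the same mean a second time. Without them, two equidistant neighbors block each other forever.

### B. Confidence intervals

As is customary [12, Section 4.6], we regard all $d$ potential pulls of every arm as drawn in advance. The following event then makes no reference to the algorithm.

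**Lemma 1.** *Let $\mathcal E$ be the event that $|\hat\theta_{i,\ell}-\theta_i|<C_{i,\ell}$ for all $i\in[n]$ and $\ell\in[d]$. Then $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* Fix $i$, $\ell$ and a sign. Put $c=C_{i,\ell}$ and $\lambda=c/\sigma_i^2$. By Markov's inequality, independence and (2),

$$\mathbb P\big(\pm(\hat\theta_{i,\ell}-\theta_i)\ge c\big)\le e^{-\lambda\ell c+\ell\lambda^2\sigma_i^2/2}=e^{-\Lambda}=\frac{\delta}{2nd}.$$

Sum over the $2nd$ choices. ∎

## III. Analysis of `BMO-NN`

### A. Exact nearest neighbors

**Theorem 1 (Main Theorem).** *Let $k\in[n]$ and $\delta\in(0,1)$, and assume (2). With probability at least $1-\delta$, `BMO-NN` returns the $k$ nearest neighbors of $x_0$ and ends with $T_i\le m_i$ for every $i>k$. On this event:*

*(a) If computed values $z_{i,r}$ are reused, then*

$$M\le kd+\sum_{i>k}(m_i\wedge d).$$

*In particular, (1) holds.*

*(b) If every pull and every exact evaluation is computed from scratch, then*

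$$M\le 2kd+\sum_{i>k:\ m_i\le d}m_i+\sum_{i>k:\ m_i>d}2d .$$

*This is precisely (1), unless $d<m_i<2d$ for some $i$.*

*Proof.* Work on $\mathcal E$, where every interval contains its mean. Suppose that some iteration selects an arm $i>k$. Since $|B|<k$, some arm $j\le k$ is still in $S$, and so

$$L_i\le L_j\le\theta_j\le\theta_k<\theta_i\le U_i. \tag{4}$$

Thus $U_i>L_i$ and $U_i>L_j$, so $i$ is neither exact nor accepted. The $k$ accepted arms are therefore $1,\dots,k$.

Because $i$ is not exact, the last inequality in (4) is strict, and (4) gives $2C_{i,T_i}=U_i-L_i>\Delta_i$. By (3), this means $T_i<8\sigma_i^2\Lambda/\Delta_i^2\le m_i$. So $T_i$ starts at $1$ and increases only while it is below $m_i$. Hence it ends at most $m_i$.

Finally, with reuse any arm costs at most $T_i\wedge d$. From scratch it costs $T_i$ if $T_i\le d$, and $2d$ otherwise. Summing over the arms gives (a) and (b). ∎

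The side claims of [2] on order and ties follow at once. An accepted arm has $U_i\le L_j$, and hence $\theta_i\le\theta_j$ on $\mathcal E$, for every other $j\in S$. The neighbors are therefore returned in order of distance. For the same reason, if $\theta_k=\theta_{k+1}$ the output is still a set of $k$ nearest points, and the bounds hold with $m_i=\infty$ wherever $\Delta_i=0$.

One may also allow $\sigma_i=0$. Such an arm is regarded as exact after its first pull and is omitted from Lemma 1. If it is a non-neighbor, $m_i$ must be read as $1$ to pay for that pull.

### B. Approximate nearest neighbors

The same reasoning covers the additive approximation of [2, Theorem 2], which we state with a non-strict width test. The proof is in Appendix A.

**Theorem 2 (Additive PAC version).** *Let $\epsilon>0$, and replace "$i$ is exact" in Algorithm 1 by "$U_i-L_i\le\epsilon$". With probability at least $1-\delta$, the $w$-th accepted arm has mean at most $\theta_w+\epsilon$ for every $w\in[k]$, and the bounds of Theorem 1 hold with $\max(\Delta_i,\epsilon)$ in place of $\Delta_i$.*

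## IV. Discussions

### A. Comparison with the original proof

The proof in [2] has one phase for each neighbor $w$, with a gap $\theta_i-\theta_w$ and a pull budget for each pair $(i,w)$. It analyzes the first phase through $2n-1$ events, and then argues that the pulls concentrate on the best arm until its interval separates from the rest. It repeats this for the later phases and maximizes the budgets over $w$. Ties are left to a modification of the argument.

None of these steps is needed above. The pigeonhole step uses only the *size* of $B$, not which arms it contains, so nothing has to be carried from one iteration to the next. We never have to show that an interval eventually separates, because termination follows from counting. Correctness needs no argument of its own, because it is read from the same line (4) as the sample bound. The two proofs share the union bound, which we proved in full in Lemma 1.

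### B. The cost of exact evaluation

The derivation of (1) in [2] treats the cost of an arm as if it could stop at any value up to $2d$. From scratch, however, no cost strictly between $d$ and $2d$ can occur. The following example, verified in Appendix B, shows that this affects the statement and not just its proof.

**Proposition 1.** *Take squared Euclidean distance, $n=2$, $k=1$, $d=4$, $\delta=1/20$, $\sigma_1=\sigma_2=5/2$, and*

$$x_0=x_1=(0,0,0,0),\qquad x_2=(2,2,3,3).$$

*Then (2) holds and the right side of (1) is $15$. With computation from scratch, $M=16$ with probability at least $1/16>\delta$.*

The bound of Theorem 1(b) equals $16$ here, so it is attained. In general, that bound is at most twice the right side of (1). It is also at most the right side of (1) with the constant $8$ in $m_i$ replaced by $16$, since $m_i>d$ implies $16\sigma_i^2\Lambda/\Delta_i^2>2d$. Every order-of-magnitude consequence of (1) is therefore unaffected.

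## V. Conclusion

The guarantee for `BMO-NN` follows from a union bound and the chain (4), for every $k$ at once. The published constants are valid whenever computed distances are reused. Without reuse, only the terms with $d<m_i<2d$ need to change, and raising them to $2d$ suffices.

## Appendix A. Proof for the PAC Setting

*Proof of Theorem 2.* A selected exact arm is still accepted, so the algorithm stops. Work on $\mathcal E$, and let $i$ be selected when $|B|=w-1$. Some $j\le w$ lies in $S$, so

$$L_i\le L_j\le\theta_w\le\theta_k.$$

If $i$ is accepted by the width test, then $\theta_i\le U_i\le\theta_w+\epsilon$. If it is accepted by the separation test, then either $i=j$ or $\theta_i\le U_i<L_j$, and in both cases $\theta_i\le\theta_w$.

If $i>k$ is refined, then $U_i-L_i>\epsilon$. In particular $i$ is not exact, so $U_i>\theta_i$ and $U_i-L_i>\Delta_i$. By (3), $T_i<8\sigma_i^2\Lambda/\max(\Delta_i,\epsilon)^2$. The costs are summed as in Theorem 1. ∎

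## Appendix B. Details of the Counterexample

*Proof of Proposition 1.* Here $X_1=0$, and $X_2$ is uniform on $\{4,9\}=\{13/2\pm5/2\}$. Thus (2) follows from $\cosh u\le e^{u^2/2}$. We have $\Delta_2=13/2$ and $\Lambda=\log320\in(5.7,5.8)$, so $m_2=\lceil200\Lambda/169\rceil=7$. The right side of (1) is $8+7=15$.

Every radius in (3) is at least $c=C_{2,4}=\sqrt{25\Lambda/8}>4$. With probability $1/16$, all four potential pulls of arm 2 equal $4$. On that event, $L_1\le0\le U_1$ and $U_2>0$ throughout the run, and we argue in three steps.

1. Arm 2 is never accepted. It fails the separation test because $U_2>L_1$, and once exact it is not selected because $L_2=13/2>L_1$.
2. While arm 2 is not exact, $L_2\le4-c<0$. Arm 1 then fails the separation test, and is not selected if it is exact. So the run cannot stop until arm 2 is exact.
3. Arm 2 must therefore be selected with $T_2=4$. At that moment $L_1\ge L_2=4-c>-c$, which is possible only if arm 1 is already exact.

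Each arm thus receives four pulls and one exact evaluation, and $M=16$. Arm 1 finally passes the strict separation test, so the run is the same under the pseudocode of [2]. ∎
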